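# On randomization inference after matching with replacement: a proof by coupling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nearest-neighbor matching with replacement splits an observational study into strata with one control each. Guo and Rothenhäusler showed that the regression-adjusted Fisher randomization test on these strata has asymptotically correct level, uniformly over local perturbations of a linear outcome model. This paper gives a short, self-contained proof of their theorem. We couple the study to an exactly matched one. There the p-value is exactly uniform, and it is independent of the leading term of the log likelihood ratio, because that term is invariant under permutations within strata. The sampling distribution of the test statistic is never needed.

## 1 Introduction

### 1.1 Motivation

Suppose that each treated unit in an observational study is matched to its nearest control, and that controls may be reused. A control and the units matched to it form a stratum. One can then test for a treatment effect by permuting treatments within strata. Exact matches would make this test valid in finite samples, but continuous covariates rule them out.

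Guo & Rothenhäusler [8, Theorem 1] proved that the test is still asymptotically valid if the outcome regression is linear and the statistic is regression-adjusted. Validity also persists under every smooth perturbation of order $n^{-1/2}$ within the null hypothesis. The covariates need not have a density, and the propensity score need not be continuous or below one-half.

Their proof computes the sampling and randomization distributions separately and checks that they agree. The first computation uses the martingale representation of Abadie & Imbens [2], a martingale central limit theorem and the efficient influence function. The second uses a law of large numbers for stratified permutations and an expansion of the randomization variance. With the supporting facts about nearest neighbors, the argument has twenty intermediate results.

We know of no other proof. The later version [9] of that paper treats matching with replacement through robust standard errors, under bounded additive perturbations of the outcome. Jin [11] studies the unadjusted paired test after matching without replacement, and proves its validity in dimension at most three.

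In this article, we deduce the theorem from the finite-sample validity of the test under exact matching.

### 1.2 Outline and overview of results

Section 2 describes the test and states the theorem. Section 3 reduces it to three propositions:

1) **Coupling.** Move each treated unit to the covariate value of its match, keeping the conditional quantile of its outcome fixed. The new study is exactly matched, and conditionally centered sums change by only $o_P(\sqrt n)$.

2) **The p-value.** The test statistic is asymptotically such a sum. So the p-value is close to an exact p-value from the new study, which is uniform given the design and the unordered contents of the strata.

3) **The likelihood ratio.** The outcome part of the log likelihood ratio is also such a sum, and under the null its summands do not involve treatment. So the likelihood ratio is nearly a function of the design and those same unordered contents.

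The p-value and the likelihood ratio are therefore asymptotically independent, and a local change of measure leaves the p-value uniform. No martingale, influence function or comparison of two variances is involved. The complete proofs are in Appendix A. Beyond elementary probability, they use only the Berry–Esseen inequality and Le Cam's theory of smooth models, both of which [8] also uses.

Several ingredients are borrowed. The exactness of permutation tests is classical; see Hoeffding [10]. Canay et al. [3] and Toulis [15] analyze approximate randomization tests through idealized exact ones, and Ferman [7] uses approximate symmetry for matching with few treated units. Chung & Romano [5] use a different coupling to study permutation distributions. Kim et al. [12] and Chen et al. [4] control local permutation tests through the total variation or Hellinger distance to an exactly exchangeable model. Those distances need not be small here, so we compare only a few sums.

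Our use of cones and of approximation by continuous functions comes from Stone [14], whose method also underlies [8]. Moment bounds for the number of times a control is reused appear in [1, 8]. We obtain them quickly by conditioning on the covariates and counting runs of treated units. The regression calculation in Lemma 4 follows [8], but handles the observed and permuted assignments together.

### 1.3 Setting

The units $(X_i,Y_i(0),Y_i(1),Z_i)$, $i\le n$, are independent and identically distributed, with $X_i\in\mathbb R^d$ and $Z_i\in\{0,1\}$. We observe $(X_i,Y_i,Z_i)$, where $Y_i=Y_i(Z_i)$. Let $H_0$ be the set of unconfounded distributions that satisfy Fisher's sharp null $Y(0)=Y(1)$. We identify each with the law of $(X,Y,Z)$, under which

$$Y\perp Z\mid X. \tag{1}$$

Unconfoundedness is a standing assumption in [8], and it is needed for the perturbed distributions as well as the baseline. Without it, $Y(0)=Y(1)=hZ+\text{noise}$ would count as a null model, although it produces the same data as a constant effect $h$.

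The remaining conditions concern only the baseline distribution $P$.

**Assumption 1.** Under $P$:

(a) *Overlap.* $P(Z=0\mid X)\ge\delta>0$.

(b) *Treated units exist.* $P(Z=1)>0$.

(c) *Moments.* $\mathbb E\|X\|^4+\mathbb EY^4<\infty$.

(d) *Nonsingularity.* $\operatorname{Var}(X\mid Z=1)\succ0$ and $\operatorname{Var}(Y\mid X,Z)>0$.

These are the conditions of [8, Theorem 1], except that more than four moments are required there.

As in [8], a model $\{P_h:h\in\mathbb R^k\}$ with densities $\rho_h$ relative to a measure $\mu$ is *smooth* if it is differentiable in quadratic mean at zero. That is, for some score function $\ell$,

$$\int\Big(\sqrt{\rho_h}-\sqrt{\rho_0}-\tfrac12h^\top\ell\sqrt{\rho_0}\Big)^2d\mu=o(\|h\|^2). \tag{2}$$

## 2 The stratified Fisher randomization test

### 2.1 Matching and strata

Let $\hat\Sigma$ be the sample covariance matrix of $X_1,\dots,X_n$, replaced by the identity if it is singular. Unit $i$ ranks all units $j$ by increasing value of $(X_i-X_j)^\top\hat\Sigma^{-1}(X_i-X_j)$. Following [6, 8], ties go to the smaller value of $|U_i-U_j|$, where the $U_i$ are independent uniform variables drawn independently of the data. Almost surely the ranking is strict and begins with $i$ itself.

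Let $m(i)$ be the first untreated unit in this ranking, so that $m(i)=i$ when $i$ is untreated. If there is no untreated unit, put $m(i)=i$ for all $i$. The *strata* are the nonempty sets $\{i:m(i)=j\}$, and $n_i$ is the size of the stratum containing $i$. Unused controls form singleton strata, which will receive weight zero.

An *assignment* is a set $J$ containing one unit from each stratum, namely the unit regarded as untreated. The observed assignment is $J_0=\{j:m(j)=j\}$. Permuting treatments within strata produces an assignment $J_*$ whose members are chosen uniformly and independently from the strata. Define

$$w_i=w_i(J)=1-n_i\,\mathbb I\{i\in J\}.$$

These weights sum to zero on each stratum and satisfy $|w_i|\le n_i$.

### 2.2 Test statistics

Write $N_1=\sum_iZ_i$ and $z_i=\mathbb I\{i\notin J\}$. In this notation, the two statistics of [8] are as follows.

(R1) Regress $Y_i$ on $(1,z_i,X_i)$ by least squares with weights $|w_i|$. The statistic $\hat\tau(J)$ is the coefficient on $z_i$.

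(R2) Regress $Y_i$ on $(1,X_i)$ with weights either $|w_i|$ or $\mathbb I\{n_i\ge2\}$, obtaining residuals $\hat\varepsilon_i$. The statistic is $\hat\tau(J)=N_1^{-1}\sum_iw_i\hat\varepsilon_i$. The regression may be refitted for each $J$ or fitted once at $J_0$.

We set $\hat\tau(J)=0$ when the regression is singular. The probability of this will be shown to vanish, so the convention is immaterial. With $\mathcal D=\{(X_i,Y_i,Z_i,U_i)\}_{i\le n}$, the p-value is

$$\hat p=\mathbb P\big(|\hat\tau(J_*)|\ge|\hat\tau(J_0)|\ \big|\ \mathcal D\big).$$

### 2.3 Validity and robustness

**Theorem 1** (Guo & Rothenhäusler [8]). *Let $P\in H_0$ satisfy Assumption 1 and $\mathbb E[Y\mid X,Z]=\gamma+\beta^\top X$. Let $\hat p$ be based on (R1) or any version of (R2). For every smooth model $\{P_h\}\subset H_0$ with $P_0=P$, every $C<\infty$ and every $\alpha\in(0,1)$,*

$$\sup_{\|h\|\le C/\sqrt n}\big|\mathbb P_h(\hat p<\alpha)-\alpha\big|\to0. \tag{3}$$

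In particular, $\sup_{\|h\|\le C/\sqrt n}\mathbb P_h(\hat p<\alpha)\to\alpha$, which is the form stated in [8]. The hypotheses of Theorem 1 are in force from now on. Probabilities refer to the baseline $P$ unless stated otherwise, and include the randomness in $J_*$.

## 3 Comparison with an exactly matched study

### 3.1 The coupling

Let $\mathcal F=\sigma\{(X_i,Z_i,U_i):i\le n\}$ be the information used for matching. Let $Q(x,\cdot)$ be the conditional quantile function of $Y$ given $X=x$. By (1), we may generate the outcomes as

$$Y_i=Q(X_i,V_i),$$

where the $V_i$ are independent, uniform on $(0,1)$, and independent of $(\mathcal F,J_*)$. Define a second study, with the same treatments and strata, by

$$\tilde X_i=X_{m(i)},\qquad \tilde Y_i=Q(\tilde X_i,V_i).$$

This study is exactly matched, since $\tilde X_i$ is constant on each stratum. For a measurable function $f(x,y)$, write $f_i=f(X_i,Y_i)$ and $\tilde f_i=f(\tilde X_i,\tilde Y_i)$.

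**Proposition 1.** *Let $c_1,\dots,c_n$ be determined by $(\mathcal F,J_*)$, with $|c_i|\le n_i$.*

*(i) If $\mathbb E|f(X,Y)|<\infty$, then $\sum_ic_i(f_i-\tilde f_i)=o_P(n)$.*

*(ii) If $\mathbb Ef(X,Y)^2<\infty$ and $\mathbb E[f(X,Y)\mid X]=0$, then*

$$\sum_ic_if_i=O_P(\sqrt n)\qquad\text{and}\qquad\sum_ic_i(f_i-\tilde f_i)=o_P(\sqrt n).$$

No rate for the matching discrepancies is needed in (ii). The differences $f_i-\tilde f_i$ are conditionally independent and centered, so it is enough that they be small in mean square.

### 3.2 The p-value

Let $\mathcal G$ be generated by $\mathcal F$ and the sorted list of the $V_i$ in each stratum. Thus $\mathcal G$ records which values occur in a stratum, but not which unit holds which value.

**Proposition 2.** *There is a random variable $\tilde p$, uniform on $(0,1)$ and independent of $\mathcal G$, such that $\hat p=\tilde p+o_P(1)$.*

Here $\tilde p$ is the p-value of the exactly matched study, computed from the true regression errors and with ties resolved at random.

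### 3.3 The likelihood ratio

For a sequence $h_n$, let $L_n=\prod_{i\le n}(\rho_{h_n}/\rho_0)(X_i,Y_i,Z_i)$. This is also the likelihood ratio of $\mathcal D$, since the law of the $U_i$ does not depend on $h$.

**Proposition 3.** *If $\sqrt n\,h_n$ converges, then $\log L_n=\Lambda_n+o_P(1)$ for some $\mathcal G$-measurable $\Lambda_n$.*

To first order, then, a perturbation within the null hypothesis only reweights $\mathcal G$. This cannot change the law of $\tilde p$, and Theorem 1 follows.

## 4 Discussion

The proof separates the roles of the assumptions. Overlap keeps strata small and matches close. Linearity makes the test statistic a conditionally centered sum. The conditional independence (1), holding along the whole model, makes the likelihood ratio nearly invariant within strata.

The form of the statistic enters only through Lemma 4. The same proof therefore covers any statistic satisfying $N_1\hat\tau(J)=\sum_iw_i(J)f_i+o_P(\sqrt n)$ at $J_0$ and $J_*$, where $\mathbb E[f\mid X]=0$, $\mathbb Ef^4<\infty$ and $\mathbb E[Zf^2]>0$. Like the proof in [8], it gives no rate of convergence in (3).

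## A Proofs of main results

We write $\Rightarrow$ for weak convergence, $w^\pm=\max(\pm w,0)$, and $e_1$ for the first standard basis vector.

### A.1 Technical lemmas

The following two textbook results are used without proof.

**Lemma 1** (Berry–Esseen, [13, Chapter V]). *Let $\xi_1,\dots,\xi_N$ be independent and centered, with $\sigma^2=\sum_j\operatorname{Var}\xi_j\in(0,\infty)$. For an absolute constant $c$,*

$$\sup_t\Big|\mathbb P\Big(\sum_j\xi_j\le t\Big)-\Phi(t/\sigma)\Big|\le c\,\sigma^{-3}\sum_j\mathbb E|\xi_j|^3 .$$

**Lemma 2** (Le Cam, [16, Theorem 7.2, Example 6.5 and Theorem 6.6]). *Suppose that (2) holds and $\sqrt n\,h_n\to h$, and put $s=h^\top\ell$. Then $\mathbb Es=0$, $\mathbb Es^2<\infty$, and under $P$,*

$$\log L_n=\frac1{\sqrt n}\sum_is(X_i,Y_i,Z_i)-\tfrac12\mathbb Es^2+o_P(1)\ \Rightarrow\ \Lambda\sim N\big(-\tfrac12\mathbb Es^2,\ \mathbb Es^2\big).$$

*If statistics $R_n$ satisfy $(R_n,\log L_n)\Rightarrow(R,\Lambda)$ under $P$, then under $P_{h_n}$ they converge weakly to the law $B\mapsto\mathbb E[\mathbb I\{R\in B\}e^\Lambda]$.*

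### A.2 Proof of Proposition 1

#### A.2.1 Preparation

**Lemma 3.** *For each integer $q\ge1$ there is $\kappa_q<\infty$, depending only on $q$, $d$ and $\delta$, such that for every measurable $g\ge0$,*

$$\mathbb E\sum_in_i^q\big\{g(X_i,V_i)+g(\tilde X_i,V_i)\big\}\le\kappa_q\,n\,\mathbb Eg(X_1,V_1).$$

*Proof.* Let $\mathbb E'$ denote expectation given all the $X_i$ and $U_i$. This conditioning fixes the metric and the rankings. The units remain independently treated, each with probability at most $1-\delta$. We first show that $\mathbb E'n_i^q$ is bounded by a constant.

Choose coordinates in which the Mahalanobis distance is Euclidean. Partition $\mathbb R^d\setminus\{0\}$ into finitely many cones, in each of which any two vectors make an angle less than $\pi/3$. If $u,v$ lie in the same cone and $\|v\|\le\|u\|$, then

$$\|u-v\|^2<\|u\|^2+\|v\|^2-\|u\|\|v\|\le\|u\|^2. \tag{4}$$

Fix $j$ and divide the units $i\ne j$ into lists. For each cone, list the units with $X_i-X_j$ in that cone, by increasing $\|X_i-X_j\|$. Divide the units with $X_i=X_j$ into two more lists according to the sign of $U_i-U_j$, each ordered by increasing $|U_i-U_j|$.

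If $i'$ precedes $i$ in a list, then $i$ ranks $i'$ ahead of $j$. For the cones this is (4). For the last two lists it holds because $U_{i'}$ lies between $U_j$ and $U_i$. Hence any $i\ne j$ with $m(i)=j$ belongs to the initial run of treated units in its list.

Such a run has length at least $t$ with probability at most $(1-\delta)^t$, and the number of lists depends only on $d$. So $K_j=\#\{i\ne j:m(i)=j\}$ satisfies $\mathbb E'(1+K_j)^{2q}\le M_q$ for a constant $M_q$.

Now let $j_0=i,j_1,j_2,\dots$ be the ranking made by unit $i$. The event $m(i)=j_t$ requires $j_0,\dots,j_{t-1}$ to be treated. By Cauchy–Schwarz,

$$\mathbb E'n_i^q=\sum_t\mathbb E'\big[(1+K_{j_t})^q\,\mathbb I\{m(i)=j_t\}\big]\le M_q^{1/2}\sum_{t\ge0}(1-\delta)^{t/2}=:C_q .$$

Finally, put $\bar g(x)=\int_0^1g(x,v)\,dv$. Integrating out the $V_i$ and grouping by stratum turns the left side of the lemma into

$$\mathbb E\sum_in_i^q\,\bar g(X_i)+\mathbb E\sum_{j\in J_0}n_j^{q+1}\bar g(X_j)\le(C_q+C_{q+1})\,n\,\mathbb E\bar g(X_1).\qquad\square$$

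#### A.2.2 Proof of the Proposition

*Proof.* Almost surely $X_1$ lies in the support of $X$. By overlap, every ball around it then eventually contains an untreated unit. Also $\hat\Sigma\to\operatorname{Var}(X)\succeq P(Z=1)\operatorname{Var}(X\mid Z=1)\succ0$ almost surely, so the Mahalanobis and Euclidean distances are eventually within constant factors of each other. Hence $\tilde X_1\to X_1$ almost surely.

We claim that if $r\in\{1,2\}$ and $\mathbb E|g(X_1,V_1)|^r<\infty$, then

$$\frac1n\,\mathbb E\sum_in_i^r\,\big|g(X_i,V_i)-g(\tilde X_i,V_i)\big|^r\to0. \tag{5}$$

By exchangeability, the left side is the expectation of the term $i=1$. For bounded continuous $g$, this vanishes by Cauchy–Schwarz, the bound $\mathbb En_1^{2r}\le\kappa_{2r}$ and bounded convergence. For general $g$ and any $\eta>0$, choose a bounded continuous $g'$ with $\mathbb E|(g-g')(X_1,V_1)|^r\le\eta$. Lemma 3, applied to $|g-g'|^r$, bounds the limit superior in (5) by $3\kappa_r\eta$. This proves the claim.

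Take $g(x,v)=f(x,Q(x,v))$, so that $f_i=g(X_i,V_i)$ and $\tilde f_i=g(\tilde X_i,V_i)$. Part (i) follows from (5) with $r=1$.

For (ii), condition on $(\mathcal F,J_*)$. The pair $(f_i,\tilde f_i)$ then depends only on $V_i$, so these pairs are independent. They are centered because almost surely $\int_0^1g(X_j,v)\,dv=0$ for every $j$. The second moments of the two sums are therefore at most

$$\mathbb E\sum_in_i^2f_i^2=O(n)\qquad\text{and}\qquad\mathbb E\sum_in_i^2(f_i-\tilde f_i)^2=o(n),$$

by Lemma 3 and (5), respectively. $\square$

### A.3 Proof of Proposition 2

#### A.3.1 Preparation

Let $\varepsilon(x,y)=y-\gamma-\beta^\top x$, so that $\mathbb E[\varepsilon\mid X]=0$ and $\mathbb E\varepsilon^4<\infty$. Define

$$T(J)=\frac1{\sqrt n}\sum_iw_i(J)\,\varepsilon_i,\qquad \Delta=|T(J_*)|-|T(J_0)|.$$

**Lemma 4.** *For $J=J_0$ and for $J=J_*$, we have $N_1\hat\tau(J)/\sqrt n=T(J)+o_P(1)$.*

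*Proof.* With probability tending to one, some unit is untreated. Then each of the sequences $w_i^+$, $w_i^-$ and $Z_i$ sums to $|S|-1$ on every stratum $S$. Consequently $\sum_iw_i^\pm g(\tilde X_i)=\sum_iZ_ig(\tilde X_i)$ for any $g$. If $g(X)$ is integrable, applying Proposition 1(i) to both sides gives

$$\frac1n\sum_iw_i^\pm g(X_i)=\frac1n\sum_iZ_ig(X_i)+o_P(1)\xrightarrow{P}\mathbb E[Zg(X)]. \tag{6}$$

In particular, $\sum_iw_iX_i=o_P(n)$.

Let $D_i$ and $\omega_i$ be the regressors and weights of the regression in use, and put $\mathbf G=n^{-1}\sum_i\omega_iD_iD_i^\top$. The matrix $\Gamma=\mathbb E[Z(1,X)(1,X)^\top]$ is positive definite by Assumption 1. For (R2), $\omega_i$ is at least the $w_i^+$ of the assignment used in the fit, so (6) gives $\mathbf G\succeq\Gamma+o_P(1)$. For (R1), (6) shows that $\mathbf G$ converges in probability to the matrix of the positive definite form

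$$(t,\theta)\mapsto(\theta+te_1)^\top\Gamma(\theta+te_1)+\theta^\top\Gamma\theta,$$

where $t$ multiplies $z$ and $\theta$ multiplies $(1,X)$. In both cases $\mathbf G$ is invertible with probability tending to one, and $\mathbf G^{-1}=O_P(1)$.

The error in the fitted coefficients is $\mathbf G^{-1}n^{-1}\sum_i\omega_iD_i\varepsilon_i$. Apply Proposition 1(ii) with $f$ equal to $\varepsilon$ or a coordinate of $x\varepsilon$, and $c_i$ equal to $\omega_i$ or $\omega_iz_i$. These functions are square-integrable by Assumption 1(c). It follows that the fitted slope satisfies $\hat\beta-\beta=O_P(n^{-1/2})$.

Each statistic satisfies $N_1\hat\tau(J)=\sum_iw_i(Y_i-\hat\beta^\top X_i)$. For (R2) this holds because $\sum_iw_i=0$. For (R1) it holds because the weighted residuals sum to zero in each treatment arm, and each arm has total weight $N_1$. Therefore

$$N_1\hat\tau(J)=\sum_iw_i\varepsilon_i-(\hat\beta-\beta)^\top\sum_iw_iX_i=\sqrt n\,T(J)+o_P(\sqrt n).\qquad\square$$

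The next lemma rules out near ties. It needs only a crude lower bound on the randomization variance.

**Lemma 5.** $\lim_{\eta\downarrow0}\limsup_{n\to\infty}\mathbb P(|\Delta|\le\eta)=0$.

*Proof.* Write $\sqrt n\,T(J_*)=\sum_S\xi_S$, where $\xi_S=\sum_{i\in S}\varepsilon_i-|S|\varepsilon_{I_S}$ and $I_S$ is the member of $J_*$ in stratum $S$. Given $\mathcal D$, the $\xi_S$ are independent and centered, with

$$\operatorname{Var}(\xi_S\mid\mathcal D)=\sum_{i,j\in S:\ i<j}(\varepsilon_i-\varepsilon_j)^2,\qquad|\xi_S|^3\le8\sum_{i\in S}n_i^3|\varepsilon_i|^3 .$$

Keeping only the pairs that contain the observed control gives

$$\operatorname{Var}\{T(J_*)\mid\mathcal D\}\ge\frac1n\sum_{i\notin J_0}\varepsilon_i^2-\frac2n\sum_{i\notin J_0}\varepsilon_i\varepsilon_{m(i)}.$$

The first term converges in probability to $v=\mathbb E[Z\varepsilon^2]>0$. The summands $\varepsilon_i\varepsilon_{m(i)}$ are independent and centered given $\mathcal F$ and $(V_j)_{j\in J_0}$. Their sum therefore has second moment

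$$\mathbb E\sum_{i\notin J_0}\varepsilon_i^2\varepsilon_{m(i)}^2\le\mathbb E\sum_in_i\varepsilon_i^4=O(n),$$

by $2a^2b^2\le a^4+b^4$ and Lemma 3. So the conditional variance of $T(J_*)$ is at least $v-o_P(1)$.

Lemma 3 also gives $\sum_S\mathbb E[|\xi_S|^3\mid\mathcal D]=O_P(n)$. The error in Lemma 1, applied given $\mathcal D$, is thus $O_P(n^{-1/2})$. The event $|\Delta|\le\eta$ confines $T(J_*)$ to two intervals of length $2\eta$ determined by $\mathcal D$. Hence

$$\mathbb P(|\Delta|\le\eta\mid\mathcal D)\le\frac{4\eta}{\sqrt{2\pi v}}+o_P(1).$$

The left side is at most one, so taking expectations proves the lemma. $\square$

#### A.3.2 Proof of the Proposition

*Proof.* The counterparts of $T$ and $\Delta$ in the exactly matched study are

$$\tilde T(J)=\frac1{\sqrt n}\Big(\sum_i\tilde\varepsilon_i-\sum_{j\in J}n_j\tilde\varepsilon_j\Big),\qquad\tilde\Delta=|\tilde T(J_*)|-|\tilde T(J_0)|.$$

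Let $\mathcal H$ be generated by $\mathcal F$ and $V_1,\dots,V_n$. With one further independent uniform variable $U_0$, define

$$\tilde p=\mathbb P(\tilde\Delta>0\mid\mathcal H)+U_0\,\mathbb P(\tilde\Delta=0\mid\mathcal H).$$

First, we show that $\tilde p$ is uniform given $\mathcal G$. Within a stratum, every $\tilde\varepsilon_i$ is the same function of $V_i$. So $\tilde T(J)$ is determined by $\mathcal G$ and the within-stratum ranks of the $V_j$, $j\in J$. These ranks are independent and uniform for $J_*$ given $\mathcal H$, and also for $J_0$ given $\mathcal G$. Thus a single finitely supported, $\mathcal G$-measurable law $\nu$ is both the law of $|\tilde T(J_*)|$ given $\mathcal H$ and the law of $|\tilde T(J_0)|$ given $\mathcal G$.

Given $\mathcal G$ and $|\tilde T(J_0)|=t$, the variable $\tilde p$ is uniform between $\nu(t,\infty)$ and $\nu[t,\infty)$. As $t$ runs over the atoms of $\nu$, these intervals tile $[0,1]$, and each is selected with probability equal to its length. So $\tilde p$ is uniform and independent of $\mathcal G$.

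Next, we compare $\tilde p$ with $\hat p$. Put $\hat\Delta=N_1\{|\hat\tau(J_*)|-|\hat\tau(J_0)|\}/\sqrt n$. Since $J_*$ has the same conditional law given $\mathcal H$ as given $\mathcal D$, we have $\hat p=\mathbb P(\hat\Delta\ge0\mid\mathcal H)$.

Lemma 4 gives $\hat\Delta=\Delta+o_P(1)$. Proposition 1(ii), with $f=\varepsilon$ and $c_i=w_i(J_0)$ or $w_i(J_*)$, gives $\tilde\Delta=\Delta+o_P(1)$. When $\hat\Delta$ and $\tilde\Delta$ have the same strict sign, they contribute equally to the two p-values. Hence, for every $\eta>0$,

$$\mathbb E|\hat p-\tilde p|\le\mathbb P(\hat\Delta\tilde\Delta\le0)\le\mathbb P(|\Delta|\le\eta)+o(1).$$

Lemma 5 now shows that $\mathbb E|\hat p-\tilde p|\to0$. $\square$

### A.4 Proof of Proposition 3

*Proof.* Let $h=\lim\sqrt n\,h_n$, $s=h^\top\ell$ and $\lambda_n=\rho_{h_n}/\rho_0$. We first split $s$ into a treatment part and an outcome part. By (2), $2\sqrt n(\sqrt{\lambda_n}-1)\to s$ in $L^2(P)$. Along a subsequence, therefore,

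$$\sqrt n\log\lambda_n\to s\qquad P\text{-almost surely}. \tag{7}$$

By (1), each $P_h$ factors into the law of $(X,Y)$ and the conditional law of $Z$ given $X$. Hence

$$\lambda_n(x,y,z)=A_n(x,z)\,B_n(x,y)\qquad P\text{-almost surely}, \tag{8}$$

where $A_n$ is the ratio of treatment probabilities and $B_n$ is the ratio of densities of $(X,Y)$.

Overlap and (1) give $\mathbb Eg(X,Y,0)\le\delta^{-1}\mathbb Eg(X,Y,Z)$ for all $g\ge0$. So $s(X,Y,0)$ is square-integrable, and (7) and (8) also hold almost surely at the point $(X,Y,0)$. Subtracting cancels $B_n$, which is eventually positive by (7). Along the subsequence, almost surely,

$$s(X,Y,Z)-s(X,Y,0)=\lim\sqrt n\,\log\frac{A_n(X,Z)}{A_n(X,0)}.$$

The right side is a function of $(X,Z)$ alone. Thus $s=a(X,Z)+b(X,Y)$ almost surely for some function $a$, where

$$b(X,Y)=s(X,Y,0)-\mathbb E[s(X,Y,0)\mid X].$$

This identity does not involve $n$, so we return to the full sequence. Lemma 2 and Proposition 1(ii), with $f=b$ and $c_i=1$, give $\log L_n=\Lambda_n+o_P(1)$ for

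$$\Lambda_n=\frac1{\sqrt n}\sum_ia(X_i,Z_i)+\frac1{\sqrt n}\sum_i\tilde b_i-\tfrac12\mathbb Es^2 .$$

The first sum is $\mathcal F$-measurable. The second is unchanged when the $V_i$ are permuted within strata. So $\Lambda_n$ is $\mathcal G$-measurable. $\square$

### A.5 Proof of Theorem 1

*Proof.* Suppose that $\sqrt n\,h_n$ converges. By Propositions 2 and 3,

$$(\hat p,\log L_n)=(\tilde p,\Lambda_n)+o_P(1),$$

where $\tilde p$ is uniform and independent of $\Lambda_n$. Under $P$, the pair therefore converges weakly to $(R,\Lambda)$, with $R$ uniform and independent of the variable $\Lambda$ of Lemma 2. Since $\mathbb Ee^\Lambda=1$, that lemma shows that $\hat p$ is asymptotically uniform under $P_{h_n}$ as well. Thus $\mathbb P_{h_n}(\hat p<\alpha)\to\alpha$.

If (3) failed, then along some subsequence there would be points $\|h_n\|\le C/\sqrt n$ with $\mathbb P_{h_n}(\hat p<\alpha)$ bounded away from $\alpha$. Refine the subsequence so that $\sqrt n\,h_n\to h$, and put $h_n=h/\sqrt n$ for all other $n$. This contradicts the previous paragraph. $\square$
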